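# Locally Unique Solutions of Multilevel Quadratic Minimax Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian's second order characterization of the locally unique solutions of a quadratic program is extended to programs in which a quadratic or piecewise linear-quadratic function is successively minimized and maximized, any finite number of times, over a polyhedron. The objective need not be convex or concave. The one hypothesis is that the solution maps of the linearized program be lower semicontinuous away from the origin. For a quadratic objective this is automatic when there are two levels, and for any number of levels when no active constraint links a minimizing variable to a maximizing one. It cannot be omitted in general. The method also characterizes the local minimax points of two-level quadratic programs and gives, under the same hypothesis, sufficient conditions for local uniqueness when the objective is twice differentiable.

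## 1. Introduction

In [17] Mangasarian proved that a point is a locally unique solution, that is a strict local minimizer, of a quadratic program exactly when it satisfies McCormick's [18] second order sufficient conditions. Majthay [16] and Contesse [5] obtained the companion result for minimizers that need not be strict. This theory has been extended to more general convex feasible sets by Borwein [3] and to piecewise linear-quadratic objectives by Cui, Chang, Hong and Pang [6]. It has analogues for local nonglobal minimizers of trust region subproblems [1,23]. Each of these results concerns a single minimization.

We extend the characterization to any number of nested minimizations and maximizations of a piecewise linear-quadratic function over a polyhedron, under a semicontinuity hypothesis (H) on the linearized program (Theorem 2.1). For one level (H) is vacuous, and we recover the second order characterizations of strict local minimizers in [17] and [6]. For a quadratic objective (H) holds in every two-level program and in broad classes of programs of any depth (Corollary 2.5). The theorem does not follow by applying [6] to the optimal value functions, since these need not even be piecewise polynomial (Example 2.8). We show instead that they have second order expansions with no remainder. Whenever (H) fails in a two-level minimax program, the characterization fails for a program obtained by adding a quadratic and restricting the outer variable (Theorem 3.1). Without (H), a locally unique solution of a three-level quadratic program can have exponentially large order of growth (Example 3.2). In Section 4 we allow the inner solution of a two-level quadratic program to be nonunique, characterize the local minimax points, and show that all of them are calm (Theorem 4.1). Section 5 treats nonlinear objectives under (H).

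The closest earlier work with more than one level concerns the local minimax points of Jin, Netrapalli and Jordan [10]. Zhang, Poupart and Yu [24] characterized these for unconstrained quadratic games. With constraints, Dai and Zhang [7] gave second order conditions under regularity assumptions on the inner problem. Ma, Yao, Ye and Zhang [14] and Ma and Ye [15] gave necessary conditions with weak inequalities, and sufficient conditions with strict ones, for calm local minimax points. See also [4] for quadratic minimax problems and [13,19] for bilevel programs. For two levels our strict conditions are of the type found in [14,15]. What we add there is that local uniqueness alone forces the strict inequalities. We know of no earlier characterization for three or more levels.

Several of our tools are borrowed. Optimizing a second order term over the solutions of a linearized problem is standard in perturbation analysis [2]. The polyhedral estimates rest on Hoffman's bound [8] and on ideas of Robinson [20,21]; see also Klatte [11].

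## 2. Locally Unique Solutions of Multilevel Quadratic Programs

Let $z=(z_1,\dots,z_k)$ with $z_j\in R^{n_j}$, and put $z^j=(z_1,\dots,z_j)$. Let $P$ be a polyhedron in the space of $z$, and let $P_j$ be its projection on the space of $z^j$. For any set $K$ of pairs we write $K(u)=\{v\mid (u,v)\in K\}$. Signs $\sigma_j=\pm1$ are given, and $\operatorname{opt}_j$ means minimum if $\sigma_j=1$ and maximum if $\sigma_j=-1$. Our problem is

$$\underset{z_1\in P_1}{\operatorname{opt}_1}\ \ \underset{z_2\in P_2(z^1)}{\operatorname{opt}_2}\ \cdots\ \underset{z_k\in P_k(z^{k-1})}{\operatorname{opt}_k}\ f(z). \tag{2.1}$$

Until Section 5, $f$ is *piecewise linear-quadratic*: it is continuous, and $P$ is a finite union of polyhedra on each of which $f$ is a polynomial of degree at most two. We translate the feasible point under study to the origin and take $f(0)=0$. Near the origin, $P$ coincides with its tangent cone $T$, and $P_j$ with the projection $T_j$ of $T$. For $j=1$ the parameter $z^{j-1}$ is absent from all formulas. Norms are Euclidean.

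Local uniqueness is defined from the innermost level outward. Put $V_k=f$. Suppose that $V_j$ is defined and continuous near the origin in $P_j$, with $V_j(0)=0$. Level $j$ is *strict* if $\sigma_jV_j(0,v)>0$ for all small nonzero $v\in P_j(0)$. If so, and $j\ge2$, we take a small $\varepsilon>0$ and set

$$V_{j-1}(u)=\operatorname{opt}_j\{V_j(u,v)\mid v\in P_j(u),\ \|v\|\le\varepsilon\}. \tag{2.2}$$

The map $P_j(\cdot)$ is Lipschitz on $P_{j-1}$ in the Hausdorff metric [8]. Strictness therefore forces the optimal $v$ to tend to zero with $u$. Hence, near the origin, $V_{j-1}$ is continuous and independent of $\varepsilon$. The origin is a *locally unique solution* of (2.1) if levels $k,\dots,1$ are all strict.

For $k=1$ this is the definition in [17]. Suppose that $P$ is bounded and that, at each level $j\ge2$, zero is the only globally optimal reply to $z^{j-1}=0$. The same reasoning then shows that the $V_j$ agree near the origin with the ordinary optimal value functions. In that case local uniqueness means that the origin is a strict local optimizer of the outer problem in (2.1).

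For small $z\in T$ we have [22, Proposition 13.9]

$$f(z)=\ell(z)+q(z), \tag{2.3}$$

where $T$ is a finite union of polyhedral cones on each of which $\ell$ is linear and $q$ is a quadratic form. If $f(z)=\frac12 zQz+pz$, then $\ell(z)=pz$ and $q(z)=\frac12zQz$. Starting from $\ell_k=\ell$ and $q_k=q$, define for $u\in T_{j-1}$

$$\begin{aligned}
\ell_{j-1}(u)&=\operatorname{opt}_j\{\ell_j(u,v)\mid v\in T_j(u)\},\\
S_j(u)&=\{v\in T_j(u)\mid \ell_j(u,v)=\ell_{j-1}(u)\},\\
q_{j-1}(u)&=\operatorname{opt}_j\{q_j(u,v)\mid v\in S_j(u)\}.
\end{aligned}\tag{2.4}$$

The first and second order conditions at level $j$ are

$$\sigma_j\ell_j(0,v)\ge0\quad\text{for all } v\in T_j(0), \tag{2.5}$$

$$v\in T_j(0),\quad \ell_j(0,v)=0,\quad v\ne0\quad\Longrightarrow\quad\sigma_jq_j(0,v)>0. \tag{2.6}$$

They are tested in the order $j=k,\dots,1$. For an ordinary quadratic program they are McCormick's conditions written without multipliers.

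A map $S$ is *lower semicontinuous* at $u$ if, for every $v\in S(u)$, $\operatorname{dist}(v,S(u'))\to0$ as $u'\to u$ in the domain of $S$. Our hypothesis involves only $T$ and $\ell$:

**(H)** For each $j\ge2$ such that (2.5) holds at levels $j,\dots,k$, the map $S_j$ is lower semicontinuous at every nonzero point of $T_{j-1}$.

The proof below shows that, under (H), the optima in (2.4) are attained whenever levels $j,\dots,k$ have passed the test.

**2.1 Theorem** (Characterization of locally unique solutions of multilevel programs) *Let $f$ be piecewise linear-quadratic and let (H) hold. The origin is a locally unique solution of (2.1) if and only if (2.5) and (2.6) hold for $j=k,\dots,1$. In that case there is a $\gamma>0$ such that, for every $j$,*

$$\sigma_jV_j(0,v)\ge\gamma\|v\|^2\quad\text{for all small } v\in P_j(0). \tag{2.7}$$

*Moreover, whenever levels $j+1,\dots,k$ are strict,*

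$$V_j=\ell_j+q_j\quad\text{near the origin in } P_j. \tag{2.8}$$

The proof needs three lemmas. A continuous function on a polyhedral cone $K$ is *piecewise linear* if $K$ is a finite union of polyhedral cones on each of which it is linear. A pair $(\ell,q)$ is *admissible* on $K$ if $\ell$ is piecewise linear and, for some $L$,

$$q(tz)=t^2q(z),\qquad |q(z)-q(z')|\le L(\|z\|+\|z'\|)\|z-z'\| \tag{2.9}$$

for all $z,z'\in K$ and $t\ge0$. By following a segment through the pieces one sees that piecewise linear functions are Lipschitz and that the pair in (2.3) is admissible. If $g\ge0$ is piecewise linear on $K$, Hoffman's bound on each piece gives a $\kappa$ such that

$$\operatorname{dist}(z,\{z'\in K\mid g(z')=0\})\le\kappa g(z)\quad\text{for all } z\in K. \tag{2.10}$$

The letter $C$ denotes constants that depend only on the data and may change from line to line. The first lemma is the classical one-level argument.

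**2.2 Lemma** *Let $K$ be a closed cone. Let $\ell$ and $q$ be continuous on $K$ and positively homogeneous of degrees one and two. Put $F=\ell+q$ and $K_0=\{z\in K\mid\ell(z)=0\}$.*

*(a) $F(z)>0$ for all small nonzero $z\in K$ if and only if $\ell\ge0$ on $K$ and $q>0$ on $K_0\setminus\{0\}$. In that case $F(z)\ge\gamma\|z\|^2$ near the origin for some $\gamma>0$.*

*(b) Let $K$ be polyhedral and $(\ell,q)$ admissible. Then $F\ge0$ near the origin if and only if $\ell\ge0$ on $K$ and $q\ge0$ on $K_0$.*

**Proof** (Necessity) Let $t\downarrow0$ in $F(tz)=t\ell(z)+t^2q(z)$.

(Sufficiency) If no $\gamma$ works in (a), there are nonzero $w_i\to0$ in $K$ with $F(w_i)<\|w_i\|^2/i$ and $w_i/\|w_i\|\to d\in K$. Division by $\|w_i\|$ gives $\ell(d)=0$. Since $\ell(w_i)\ge0$, division by $\|w_i\|^2$ gives $q(d)\le0$, a contradiction.

For (b), use (2.10) to choose $z'\in K_0$ with $\|z-z'\|\le\kappa\ell(z)$. By (2.9), $F(z)\ge(1-C\|z\|)\ell(z)+q(z')\ge0$ for small $z$. □

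**2.3 Lemma** *Let $K$ be a polyhedral cone of pairs $(u,v)$, with projection $D$ on the space of $u$. Let $\ell$ be piecewise linear on $K$ with $\ell(0,\cdot)\ge0$ on $K(0)$. For $u\in D$ let $\varphi(u)$ be the infimum, and $S(u)$ the set of minimizers, of $\ell(u,\cdot)$ on $K(u)$. Then $\varphi$ is piecewise linear on $D$, and the following hold for some $\kappa$.*

*(a) For every $u\in D$ there is a $v\in S(u)$ with $\|v\|\le\kappa\|u\|$.*

*(b) If $S$ is lower semicontinuous at every point of a segment $[u,u']\subset D$, then $\operatorname{dist}(v',S(u))\le\kappa\|u-u'\|$ for all $v'\in S(u')$.*

*(c) If $\ell(u,\cdot)$ is convex on $K(u)$ for every $u\in D$, then $S$ is lower semicontinuous on all of $D$.*

**Proof** Since $K(\cdot)$ and $\ell$ are Lipschitz and $\varphi(0)=0$, the function $\varphi$ is finite and Lipschitz. Minimization over the $i$th piece of $\ell$ is a linear program. On the projection $D_i$ of that piece its value is attained and is a maximum of finitely many linear functions of $u$. Cut $D$ by the hyperplanes defining the $D_i$ and by those on which two of all these linear functions agree. Then $\varphi$ is linear on each relatively open cell, and by continuity on its closure.

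Thus $g(u,v)=\ell(u,v)-\varphi(u)$ is nonnegative and piecewise linear. Its zero set, the graph of $S$, is a finite union of polyhedral cones $G_i$. Let $\kappa$ be a common Lipschitz constant of the maps $G_i(\cdot)$ on their domains. Since $0\in G_i(0)$, part (a) follows.

For (b), put $u_t=u'+t(u-u')$ and $\psi(t)=\operatorname{dist}(v',S(u_t))$ for $0\le t\le1$. Each function $\operatorname{dist}(v',G_i(u_t))$ is Lipschitz with constant $\kappa\|u-u'\|$ on a closed, possibly empty, interval and is $+\infty$ elsewhere. Their minimum $\psi$ is therefore lower semicontinuous, and it has the same Lipschitz constant between consecutive endpoints of these intervals. The assumption on $S$ makes $\psi$ upper semicontinuous. So the constant is valid on all of $[0,1]$, and (b) follows from $\psi(0)=0$.

For (c) we use the slope argument familiar from the theory of error bounds [9]. For $z\in K$ let $s(z)$ be the maximum of $-\ell'(z;(0,e))$ over feasible directions $(0,e)$ with $\|e\|\le1$. It depends only on which pieces contain $z$ and on which of their defining inequalities are active. It therefore takes finitely many values. By convexity $s(z)>0$ whenever $g(z)>0$, so $s(z)\ge s_0$ at all such points, for some $s_0>0$.

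Given $(u,v)\in K$, let $w$ minimize $\ell(u,\cdot)+\frac12s_0\|\cdot-v\|$ on $K(u)$. Then $s(u,w)\le s_0/2$, so $w\in S(u)$. Comparing the values at $w$ and $v$ gives

$$\operatorname{dist}(v,S(u))\le 2g(u,v)/s_0 .$$

Now let $v\in S(u)$ and $u'\to u$ in $D$. There are $v'\in K(u')$ tending to $v$. Then $g(u',v')\to0$, and so $\operatorname{dist}(v,S(u'))\to0$. □

The next lemma is the main step. It shows that eliminating a strict level preserves admissibility and leaves no remainder.

**2.4 Lemma** *In the setting of Lemma 2.3, let $(\ell,q)$ be admissible and put $F=\ell+q$. Suppose that $q(0,v)>0$ for all nonzero $v\in S(0)$, and that $S$ is lower semicontinuous on $D\setminus\{0\}$. Then the following hold.*

*(a) For $u\in D$, the function $q(u,\cdot)$ attains a minimum $\omega(u)$ on $S(u)$. For some $R$, its set of minimizers $\Psi(u)$ lies in the ball $\|v\|\le R\|u\|$.*

*(b) The pair $(\varphi,\omega)$ is admissible on $D$.*

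*(c) For each small $\varepsilon>0$ and all sufficiently small $u\in D$, the minimizers of $F(u,\cdot)$ on $\{v\in K(u)\mid\|v\|\le\varepsilon\}$ are exactly the points of $\Psi(u)$. The minimum is $\varphi(u)+\omega(u)$.*

**Proof** Let $g=\ell-\varphi$ and let $G$ be the graph of $S$. The compact set of unit vectors $(u,v)\in G$ with $q(u,v)\le0$ contains no point with $u=0$. Hence $q+M\|u\|^2>0$ on $G\setminus\{0\}$ for large $M$. Lemma 2.2(a), applied to the pair $(g,\,q+M\|u\|^2)$, gives $\gamma,\rho>0$ such that

$$g(z)+q(z)\ge\gamma\|z\|^2-M\|u\|^2\quad\text{for } z=(u,v)\in K,\ \|z\|\le\rho. \tag{2.11}$$

By homogeneity this inequality also holds on all of $G$.

For $u\in D$ take $v_0\in S(u)$ with $\|v_0\|\le\kappa\|u\|$, so that $q(u,v_0)\le C\|u\|^2$. By (2.11) there is an $R$ such that

$$g(z)+q(z)\le q(u,v_0)\quad\Longrightarrow\quad\|v\|\le R\|u\|, \tag{2.12}$$

whenever $z=(u,v)$ lies in $G$, or lies in $K$ and has $\|z\|\le\rho$. The first of these cases proves (a).

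For (b), $\omega$ is positively homogeneous of degree two and $|\omega(u)|\le C\|u\|^2$. If the segment $[u,u']$ contains the origin, then $\|u-u'\|=\|u\|+\|u'\|$, and this bound gives (2.9) for $\omega$. Otherwise take $v'\in\Psi(u')$. Lemma 2.3(b) supplies $v\in S(u)$ with $\|v-v'\|\le\kappa\|u-u'\|$. Then

$$\omega(u)\le q(u,v)\le\omega(u')+C(\|u\|+\|u'\|)\|u-u'\|.$$

Exchanging $u$ and $u'$ completes the proof of (b).

For (c), let $\varepsilon\le\rho/2$, let $u$ be small, and let $v$ be a minimizer. Put $z=(u,v)$. Comparison with $v_0$ gives the left side of (2.12). Therefore

$$\|v\|\le R\|u\|,\qquad g(z)\le q(u,v_0)-q(z)\le C\|u\|^2 .$$

We claim that $g(z)=0$. This is clear if $u=0$. Otherwise (2.10) gives $(u',v')\in G$ at distance at most $Cg(z)\le C\|u\|^2$ from $z$. For small $u$ the segment $[u,u']$ misses the origin. Lemma 2.3(b) then gives $w\in S(u)$ with $\|w-v\|\le Cg(z)$. In particular $\|w\|\le C\|u\|\le\varepsilon$, so that

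$$0\le F(u,w)-F(u,v)=-g(z)+q(u,w)-q(u,v)\le-(1-C\|u\|)\,g(z).$$

For small $u$ this proves the claim. Every minimizer thus lies in $S(u)$, where $F(u,\cdot)=\varphi(u)+q(u,\cdot)$. Since $\Psi(u)$ lies in the ball of radius $\varepsilon$, part (c) follows. □

**Proof of Theorem 2.1** We show by downward induction on $j$ that, if levels $j+1,\dots,k$ are strict, then $(\ell_j,q_j)$ is admissible on $T_j$ and (2.8) holds. For $j=k$ this is (2.3).

Assume that these two properties hold for $j$ and for all larger indices. Apply Lemma 2.2(a) to $\sigma_j\ell_j(0,\cdot)$ and $\sigma_jq_j(0,\cdot)$ on $T_j(0)$. It shows that level $j$ is strict if and only if (2.5) and (2.6) hold there, and that (2.7) then holds.

If level $j\ge2$ is strict as well, (2.5) holds at levels $j,\dots,k$. By (H), Lemma 2.4 applies to $(\sigma_j\ell_j,\sigma_jq_j)$ on $K=T_j$, with $\varphi=\sigma_j\ell_{j-1}$ and $\omega=\sigma_jq_{j-1}$. Its parts (b) and (c) give the two properties for $j-1$.

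Thus strictness and the conditions (2.5)-(2.6) either hold at all levels or first fail at the same level. □

In the following cases the characterization needs no further hypothesis.

**2.5 Corollary** (Programs for which (H) is automatic) *Hypothesis (H), and hence the conclusion of Theorem 2.1, holds in each of the following cases.*

*(a) $k=2$ and $\sigma_2\ell(u,\cdot)$ is convex on $T(u)$ for each $u\in T_1$. This includes every two-level program with quadratic $f$.*

*(b) $k$ is arbitrary, $\ell$ is linear, and no constraint active at the origin involves both a minimizing and a maximizing variable.*

*(c) $k$ is arbitrary and $\ell$ is linear. When each active constraint is assigned to the last block that it involves, the constraints assigned to block $j$ have linearly independent gradients with respect to $z_j$, for every $j\ge3$.*

**Proof** By Lemma 2.3(c), it suffices that $\sigma_j\ell_j(u,\cdot)$ be convex at each level to which (H) refers. In (a) this is assumed.

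In (b), $T$ is the product of a cone in the minimizing variables and a cone in the maximizing variables. Partial minimization preserves convexity, and partial maximization preserves concavity. By downward induction, each $\ell_j$ is therefore a convex function of the minimizing variables plus a concave function of the maximizing ones.

In (c) we show by downward induction that, for $j\ge2$, $\ell_j$ is linear and $T_j$ is defined by the constraints assigned to blocks $1,\dots,j$. Suppose this holds for some $j\ge3$. Write $\sigma_j\ell_j(u,v)=au+cv$, and write the constraints of block $j$ as $Au+Bv\le0$, with equality in any rows that come from equations. Since $B$ has full row rank, $Bv=-Au$ is solvable for every $u$. This proves the assertion about $T_{j-1}$.

By (2.5) and Farkas' lemma, $c=-\lambda B$ for some $\lambda$ that is nonnegative on the inequality rows. So $cv\ge\lambda Au$ on $T_j(u)$, with equality when $Bv=-Au$. Hence $\sigma_j\ell_{j-1}(u)=(a+\lambda A)u$. □

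The conditions can also be written directly in terms of $\ell$ and $q$. Write $(a,b)\succ0$ if $a>0$, or if $a=0$ and $b>0$.

**2.6 Corollary** (Characterization in terms of the original data) *Under the hypotheses of Theorem 2.1, the origin is a locally unique solution if and only if, for each $j$,*

$$\forall v_j\in T_j(0)\setminus\{0\}\ \ \ \mathsf Q_{j+1}v_{j+1}\in T_{j+1}(v^j)\ \cdots\ \mathsf Q_kv_k\in T_k(v^{k-1}):\quad\sigma_j(\ell(v),q(v))\succ0. \tag{2.13}$$

*Here $v=(0,\dots,0,v_j,\dots,v_k)$, and $\mathsf Q_i$ is $\forall$ if $\sigma_i=\sigma_j$ and $\exists$ otherwise.*

**Proof** Suppose that levels $j+1,\dots,k$ are strict. For $i>j$, the pair $(\ell_{i-1},q_{i-1})(u)$ is the attained lexicographic optimum of $(\ell_i,q_i)(u,\cdot)$ on $T_i(u)$. Removing the quantifiers from right to left turns (2.13) into (2.5)-(2.6) at level $j$. Downward induction completes the proof. □

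For instance, let $P$ be a product of $k$ polyhedra, one for each block, and let $f$ be quadratic with Hessian $Q$. Then (2.5) is the Karush-Kuhn-Tucker condition for block $j$, and $S_j(u)$ is the critical cone of that block for every $u$. Condition (2.6) becomes $\sigma_jvQv>0$, with the quantifiers of (2.13) ranging over the critical cones.

**2.7 Corollary** (Other problems at the outer level) *Let the hypotheses of Theorem 2.1 hold and let levels $2,\dots,k$ be strict.*

*(a) The origin is a local minimizer of $\sigma_1V_1$ on $P_1$ if and only if (2.5) holds for $j=1$ and (2.6) holds for $j=1$ with $\ge$ in place of $>$.*

*(b) Let $\hat f$ be a second piecewise linear-quadratic function on $P$, with $\hat f=\hat\ell+\hat q$ as in (2.3). Let $Z$ consist of the small $z\in P$ for which $z_j$ is optimal in (2.2) at $u=z^{j-1}$, for $j=2,\dots,k$. The origin is a strict local minimizer of $\hat f$ on $Z$ if and only if $(\hat\ell(z),\hat q(z))\succ0$ for every nonzero $z$ in*

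$$\Gamma=\{z\in T\mid \ell_j(z^j)=\ell_{j-1}(z^{j-1}),\ q_j(z^j)=q_{j-1}(z^{j-1}),\ j=2,\dots,k\}.$$

**Proof** The pair $(\ell_1,q_1)$ is admissible, so (a) follows from (2.8) and Lemma 2.2(b). By Lemma 2.4(c), $Z$ coincides near the origin with the closed cone $\Gamma$. So (b) follows from Lemma 2.2(a). □

For $k=2$, part (b) covers optimistic bilevel programs whose lower level is an arbitrary quadratic program, solved locally around a locally unique solution.

**2.8 Example** Let $z_1=(a,b,c)$ maximize, $z_2=x$ minimize and $z_3=y\in R^3$ maximize. All variables are nonnegative, and

$$f=2(xy_1+ay_2+by_3)-\|y\|^2-2y_1(y_2+y_3)-2cx-2(a^2+b^2).$$

Put $r=\sqrt{a^2+b^2}$ and $s=y_1+\sqrt{y_2^2+y_3^2}$. The terms containing $y$ sum to at most $2s\max\{x,r\}-s^2\le\max\{x^2,r^2\}$. The last value is reached at $y=(x,0,0)$ or at $y=(0,a,b)$. Hence

$$V_2=\max\{x^2,r^2\}-2cx-2r^2,\qquad V_1=\begin{cases}-r^2-2cr,&c\le r,\\ -2r^2-c^2,&c\ge r.\end{cases}$$

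The origin is a locally unique solution, and Corollary 2.5(b) applies. However, $V_2$ is not piecewise linear-quadratic and $V_1$ is not piecewise polynomial.

## 3. The Need for the Semicontinuity Hypothesis

We first show that every failure of (H) in a two-level minimax program leads to a failure of the characterization. The changes made in the next theorem leave $S_2$ unaltered on the part of its domain that is retained.

**3.1 Theorem** (Sharpness of hypothesis (H)) *Let $k=2$, $\sigma_1=1$ and $\sigma_2=-1$. Let $f$ be piecewise linear-quadratic, and suppose that (H) fails. Then there are a polyhedral cone $U\subset T_1$ and a quadratic polynomial $h$, with no constant term and no linear term in $z_2$, with the following property. The program with objective $f+h$ and added constraint $z_1\in U$ satisfies (2.5)-(2.6) at both levels, but its function $V_1$ takes negative values arbitrarily near the origin.*

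**Proof** By assumption, (2.5) holds at level 2 and $S=S_2$ is not lower semicontinuous at some $u_0\ne0$. So there are $v_0\in S(u_0)$, a cube $B=\{v\mid\|v-v_0\|_\infty\le\eta\}$ with $\eta>0$, and points $u_i\to u_0$ in $T_1$ with $S(u_i)\cap B=\emptyset$. Put

$$g(u,v)=\ell_1(u)-\ell(u,v)\ge0,\qquad\mu(u)=\min\{g(u,v)\mid v\in T(u)\cap B\}.$$

The domain of $\mu$ is a polyhedron containing a neighborhood of $u_0$ in $T_1$. The argument used for $\varphi$ in Lemma 2.3 shows that $\mu$ is continuous and piecewise affine there. Also $\mu(u_0)=0<\mu(u_i)$ for large $i$.

Infinitely many $u_i$ lie in a single affine piece of $\mu$ and in a single linear piece of $\ell_1$. Both pieces are closed and so contain $u_0$. Write one such $u_i$ as $u_0+e$. Then, for some $a>0$,

$$\mu(u_0+re)=ar\quad\text{for } 0\le r\le1. \tag{3.1}$$

Since $\mu(tu_0)=0$ for $t$ near 1, the vectors $u_0$ and $e$ are linearly independent. Let $U=\{su_0+re\mid0\le r\le s\}$. Extend the coordinates $s$ and $r$ to linear functions of $u\in R^{n_1}$, and extend the restriction of $\ell_1$ to $U$ to a linear function $\lambda$.

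Choose $L>0$ so that $|q(0,v)|\le L\|v\|^2$ on $T(0)$ and

$$|q(u_0+re,v)|\le L(1+\|v-v_0\|^2)\quad\text{for }0\le r\le1,\ v\in T(u_0+re).$$

Put $N=L+(3L+1)/\eta^2$ and $\theta=(3L+1)/a$, and define

$$h(u,v)=-\lambda(u)+\frac{r(u)}{2\theta}+2Ls(u)^2-N\|v-s(u)v_0\|^2 .$$

The new program satisfies (2.5)-(2.6) at level 2 because $N>L$. This level is therefore strict. The new function $\ell_1$ is $r(u)/(2\theta)$, which is nonnegative on $U$ and vanishes only on the ray through $u_0$. The new function $q_1$ satisfies $q_1(u_0)\ge q(u_0,v_0)+2L>0$. So the conditions also hold at level 1.

Now let $t>0$ be small and let $r=\theta t$. At any small feasible point of the form $t(u_0+re,v)$, the new objective is at most

$$\tfrac12t^2-t\,g(u_0+re,v)+t^2\bigl(3L-(N-L)\|v-v_0\|^2\bigr).$$

If $v\notin B$, the last term is at most $-t^2$. If $v\in B$, the middle term is at most $-(3L+1)t^2$ by (3.1). In both cases the sum is at most $-t^2/2$. Hence $V_1(tu_0+\theta t^2e)\le-t^2/2$. □

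For a quadratic objective, Corollary 2.5(a) rules out such behavior with two levels. It already occurs with three.

**3.2 Example** Let $X=\{x\in R^n\mid0\le x_i\le x_1,\ i=1,\dots,n\}$. Let $g_1,\dots,g_p$ be quadratic polynomials vanishing at the origin, with common Lipschitz constant $\Lambda>0$ on the unit ball. Level 1 minimizes over $x\in X$. Level 2 maximizes over $y_1,\dots,y_p\in X$ with $\sum_i y_i=x$. Level 3 minimizes over real $w$ with $w\ge y_{i1}$ for all $i$, where $y_{i1}$ is the first coordinate of $y_i$. The objective is

$$f=\sum_{i=1}^pg_i(y_i)+2\Lambda\sqrt n\,(w-x_1).$$

Level 3 is strict and selects $w=\max_iy_{i1}$. Level 2 is strict because $x=0$ forces every $y_i$ to vanish.

Let $i$ attain the maximum defining $w$, and put $d=x_1-y_{i1}$. Then $\|x-y_i\|\le\sum_{m\ne i}\|y_m\|\le\sqrt n\,d$, so $V_2\le g_i(x)$ for small $x$. For every $i$, the choice $y_i=x$ gives the value $g_i(x)$. Thus

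$$V_1(x)=\max_ig_i(x)\quad\text{near the origin.}$$

The same calculation shows that $\ell_1$ is the maximum of the linear parts of the $g_i$.

(a) *Growth can fail.* For $n\ge2$ take the functions $x_i^2-x_{i+1}$, $i<n$, together with $x_n^2$. This is a standard chain of squares; compare [12]. Then $V_1>0$ at all small nonzero points of $X$, so the origin is locally unique. But $V_1=t^{2^n}$ on the curve $x_i=t^{2^{i-1}}$, so no growth estimate of order less than $2^n$ holds.

(b) *Sufficiency can fail.* Take $n=2$, $g_1=x_2-2x_1^2$ and $g_2=x_1^2-x_2$. Then $\ell_1(x)=x_2$ and $q_1(x_1,0)\ge x_1^2$, so (2.5)-(2.6) hold at every level. But $V_1<0$ when $x_2=\frac32x_1^2>0$.

(c) *Necessity can fail with four levels.* Take $n=2$ and $g_{1,2}=\pm(x_2-x_1^2)-\frac12x_1^2$. Split the outer level into a maximization over $x_1$ followed by a minimization over $x_2$. The outermost value function is then $-\frac12x_1^2$, so the origin is locally unique. The linearized program selects $x_2=0$, however. This gives $\ell_1=0$ and $q_1(x_1)\ge\frac12x_1^2$, contrary to (2.6).

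## 4. Local Minimax Points of Two-Level Quadratic Programs

With two levels, local uniqueness of the inner solution can be dispensed with. Let $k=2$, $\sigma_1=1$ and $\sigma_2=-1$. Write $z=(x,y)$ and $S=S_2$, and put

$$W_\varepsilon(x)=\max\{f(x,y)\mid y\in P(x),\ \|y\|\le\varepsilon\}.$$

Following [10,24], the origin is a *local minimax point* if, for every small $\varepsilon>0$, we have $W_\varepsilon(0)=0$ and $W_\varepsilon(x)\ge0$ for all $x\in P_1$ in a neighborhood of zero that may depend on $\varepsilon$. We call it *strict in $x$* if the last inequality is strict for $x\ne0$. It is *calm* [14] if moreover $W_{c\|x\|}(x)\ge0$ near zero for some constant $c$.

Let $U_0=\{u\in T_1\mid\ell_1(u)=0\}$, and consider the conditions

$$\ell(0,\cdot)\le0\ \text{on } T(0),\qquad q(0,\cdot)\le0\ \text{on } S(0),\qquad\ell_1\ge0\ \text{on } T_1. \tag{4.1}$$

**4.1 Theorem** (Characterization of local minimax points) *Let $f$ be quadratic or, more generally, piecewise linear-quadratic with $\ell(u,\cdot)$ concave on $T(u)$ for each $u\in T_1$.*

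*(a) The origin is a local minimax point if and only if (4.1) holds and there is an $R$ such that*

$$\text{each } u\in U_0\text{ has a } v\in S(u)\text{ with } \|v\|\le R\|u\|\text{ and } q(u,v)\ge0. \tag{4.2}$$

*Every such point is calm.*

*(b) The origin is a local minimax point that is strict in $x$ if and only if (4.1) holds and each nonzero $u\in U_0$ has a $v\in S(u)$ with $q(u,v)>0$. In that case $W_{c\|x\|}(x)\ge\gamma\|x\|^2$ near zero in $P_1$, for some $c,\gamma>0$.*

**Proof** By Lemma 2.2(b), the first two conditions in (4.1) say exactly that $W_\varepsilon(0)=0$ for small $\varepsilon$. We may therefore assume them. Lemma 2.3(b) and (c), applied to $-\ell$, show that $S$ is Lipschitz on $T_1$. Put $g=\ell_1-\ell$. By (2.10) and this Lipschitz property,

$$\operatorname{dist}(v,S(u))\le Cg(u,v)\quad\text{for all }(u,v)\in T.$$

(Necessity) Let $\varepsilon$ be small, and let $u\in T_1$ be small with $\|u\|\le\varepsilon$. Let $v$ attain $W_\varepsilon(u)$, and let $w$ be a point of $S(u)$ nearest to $v$. Then $\|w\|\le C\varepsilon$, with $C$ independent of $\varepsilon$. Replacing $v$ by $w$ increases $\ell+q$ by at least $(1-C\varepsilon)g(u,v)\ge0$. Hence

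$$0\le W_\varepsilon(u)\le\ell_1(u)+q(u,w). \tag{4.3}$$

The point $w$ lies within $C\|u\|$ of $S(0)$, where $q(0,\cdot)\le0$. By (2.9), $q(u,w)\le C\varepsilon\|u\|$. So $\ell_1(u)\ge-C\varepsilon\|u\|$ for small $u$, and by homogeneity on all of $T_1$. Letting $\varepsilon\downarrow0$ gives $\ell_1\ge0$.

Now fix $\varepsilon$ and a sufficiently small $\delta>0$. For $u\in U_0$ with $\|u\|=\delta$, inequality (4.3) gives $q(u,w)\ge0$, with strict inequality in case (b). Scaling gives the required conditions, with $R=C\varepsilon/\delta$.

(Sufficiency) We first note that there are $R$ and $\beta\ge0$ such that each $u\in U_0$ has a $v\in S(u)$ with $\|v\|\le R\|u\|$ and $q(u,v)\ge\beta\|u\|^2$. In (a) take $\beta=0$. In (b) we may take $\beta>0$, because $S$ is lower semicontinuous, $q$ is continuous, and the unit vectors of $U_0$ form a compact set.

For small $x\in T_1$, use (2.10) to choose $u\in U_0$ with $\|x-u\|\le\kappa\ell_1(x)$. Take $v$ as above, and take $y\in S(x)$ with $\|y-v\|\le C\ell_1(x)$. Then $\|y\|\le C\|x\|$, and by (2.9)

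$$f(x,y)\ge(1-C\|x\|)\,\ell_1(x)+\beta\|u\|^2\ge\tfrac12\beta\|x\|^2 .$$

The last step uses $\|x\|^2\le2\|u\|^2+2\kappa^2\ell_1(x)^2$. This proves the remaining assertions. □

No bound on $v$ is needed in part (b). The bound in (4.2) cannot be removed, so the literal analogue of the theorem of Majthay and Contesse is false.

**4.2 Example** Let $x,y\in R^2$ be nonnegative and let

$$f=-(x_1-y_1)^2-x_1x_2+y_2(x_2-y_1).$$

Here $\ell=0$, $q=f$, and (4.1) holds. Each $x$ has a $y$ with $f(x,y)\ge0$: take $y=(x_1,0)$ if $x_2=0$, and take $y_1=0$ with $y_2$ large otherwise.

Now let $x=(t,t^3)$ with $t>0$ small, and let $\|y\|\le1$. If $y_1\ge t^3$, then $f\le-t^4$. Otherwise $f\le-(t-t^3)^2+t^3<0$. So the origin is not a local minimax point.

## 5. Sufficient Conditions for Local Uniqueness in Nonlinear Multilevel Programs

Finally let $f$ in (2.1) be continuous near the origin and twice differentiable at it, with $P$ still a polyhedron. Put $\ell(z)=\nabla f(0)z$ and $q(z)=\frac12z\nabla^2f(0)z$, and keep the definitions (2.2) and (2.4). Since $\ell$ is linear, Corollary 2.5 supplies (H) in the same cases as for a quadratic objective. Local uniqueness no longer implies (2.6), as the minimization of $z^4$ shows. The conditions remain sufficient.

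**5.1 Theorem** (Sufficient conditions for local uniqueness with a nonlinear objective) *Let $f$ be as just described and let (H) hold. Then (2.5)-(2.6) hold for $j=k,\dots,1$ if and only if the origin is a locally unique solution of (2.1) and satisfies (2.7) at every level for some $\gamma>0$.*

**Proof** We repeat the induction of Theorem 2.1 with (2.8) replaced by

$$V_j(z)=\ell_j(z)+q_j(z)+o(\|z\|^2),\qquad z\in T_j. \tag{5.1}$$

For $j=k$ this is Taylor's formula. The remainder does not affect the existence of a positive growth constant. So, given (5.1), Lemma 2.2(a) shows that (2.7) at level $j$ is equivalent to (2.5)-(2.6) there.

Suppose these conditions hold and $j\ge2$. We may take $\sigma_j=1$. Apply Lemma 2.4 to $F=\ell_j+q_j$, and use the notation of its proof. Shrink $\rho$ so that the remainder in (5.1) has absolute value at most $\frac12\gamma\|z\|^2$ for $\|z\|\le\rho$, with $\gamma$ as in (2.11). Take $\varepsilon\le\rho/2$.

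If $u$ is small and $v$ is optimal in (2.2), then $V_j(u,v)\le V_j(u,v_0)$. With (2.11) this gives $\frac12\gamma\|(u,v)\|^2\le C\|u\|^2$. Thus both $V_j(u,\cdot)$ and $F(u,\cdot)$ attain their minima over the feasible set of (2.2) at points of norm $O(\|u\|)$. The two minima therefore differ by $o(\|u\|^2)$. By Lemma 2.4(c), this is (5.1) for $j-1$, and by Lemma 2.4(b) the pair $(\ell_{j-1},q_{j-1})$ is admissible. □
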